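# Switching ADMM Without a Cut-Off: A One-Third Threshold in Distributed MPC for Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Switching ADMM solves distributed model predictive control (MPC) problems for piecewise affine (PWA) systems by keeping each subsystem on one convex piece until it reaches a boundary. It was introduced as a cheap substitute for mixed-integer local solves, and is made to converge by forbidding switches after a cut-off. This paper asks whether the switching rule is itself a source of convergence. For continuous dynamics and coupled costs we show that it is. If each subsystem has more than one third of the weight in the averaging of its own trajectory, and the penalty exceeds an explicit bound, the iterates converge linearly from every initialization, with no cut-off. The fraction one third is sharp. In contrast, ADMM with exact local solves can cycle for every penalty whenever this weight is below two thirds. The result is extended to two classes of dynamic coupling. A local acceptance test gives convergence to a local minimizer, also for discontinuous dynamics.

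**Index Terms**—Distributed MPC, piecewise affine systems, alternating direction method of multipliers (ADMM), limit cycles.

## I. Introduction

Networks of vehicles, buildings, and power units often consist of subsystems with several operating modes, which PWA models describe well. The resulting MPC problems are non-convex and are usually posed as mixed-integer programs [2]. ADMM [3] distributes such a problem by giving each subsystem copies of its neighbors' trajectories, but its convergence theory for convex problems no longer applies.

Mallick, Dabiri, and De Schutter [1] proposed *switching ADMM*. Each subsystem fixes a sequence of PWA regions, solves a convex local problem, and changes sequence when its solution reaches a boundary. Their convergence result freezes all sequences after a cut-off, and assumes that locally feasible sequences are always jointly feasible. It therefore concerns the convex iterations that follow the switching. The related scheme in [4] also freezes its regions.

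General theory does not fill this gap. The standard global results for non-convex ADMM [5], [6] need a smooth last block and a range condition. Formulations with copies and local constraints violate these requirements, as explained in [7], where an outer loop is added instead. The splitting method for hybrid MPC in [8] comes with local guarantees. Cycles of non-convex ADMM have been observed in hybrid planning [9] and constructed in other settings [10].

In the platoon experiment of [1], switching ADMM performs better than ADMM with exact mixed-integer local solves. This suggests a question: *can restricting the local solves make ADMM converge where exact solves do not?* We show that it can, and that the deciding quantity is the share of the weight that a subsystem has in its own average.

- For coupled costs, a share above $1/3$ and a large enough penalty give convergence without a cut-off (Theorem 1). No smaller share suffices (Proposition 2). With the plain averaging of [1], the method can cycle on a ring for every large penalty, and reweighting the average repairs this.
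- With any share below $2/3$, exact local solves can cycle for every penalty (Proposition 3).
- Convergence extends to weak dynamic coupling under a nondegeneracy condition (Theorem 2), and to coupling of any strength when unconstrained inputs drive the switching variables (Theorem 3). The joint feasibility assumption of [1] is not imposed.

The proofs rest on one observation: consecutive local solutions always lie in a common convex piece. The same fact underlies the centralized descent method of [11]. We use it in the manner of Popov-type arguments for loops with hysteresis [12]. Passivity was applied to convex ADMM in [13].

Section II describes the problem and the algorithm, and Section III develops the energy argument. Section IV contains the convergence theorems, Section V the counterexamples, and Section VI the conclusions.

## II. Preliminaries

### A. Notation

Subsystems are indexed by $i\in\{1,\dots,M\}$, prediction stages by $k\in\{0,\dots,N\}$, and iterations by $\tau$. In one-step relations we omit $\tau$, mark iteration $\tau+1$ by $+$, and write $\Delta a=a^+-a$. Symbols without a subsystem index are stacked over all subsystems. We write $\langle a,b\rangle_W=a^\top Wb$. The letter $C$ denotes constants independent of $\tau$.

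### B. Distributed Piecewise Affine Systems

Except in Section IV-D, we consider the continuous case of the model in [1]:

$$x_i(k+1)=g_i(x_i(k))+B_iu_i(k)+\sum_{j\in\mathcal N_i}A_{ij}x_j(k).\tag{1}$$

The map $g_i$ is continuous, and is affine on each of finitely many closed polyhedral regions $P_i^{(l)}$ whose union is convex. Input and terminal constraints are polyhedral. Inequality constraints between subsystems are assumed to be softened into the costs.

Let $v_i=(x_i,u_i)$ collect the predicted states and inputs of subsystem $i$, and let $c_i$ collect its copies of its neighbors' trajectories. Put $\tilde x_i=(x_i,c_i)$ and $y_i=(v_i,c_i)$. We write (1) as $\Psi_i(v_i)=E_ic_i$, where the $k$th block of $\Psi_i$ is $x_i(k+1)-g_i(x_i(k))-B_iu_i(k)$.

For a *switching sequence* $s$, let $\mathcal V_i^s$ be the polyhedron of all $v_i$ that satisfy the initial condition, the local constraints, and $x_i(k)\in P_i^{(s(k))}$ for all $k$. The corresponding *piece* is the polyhedron

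$$\mathcal Y_i^s=\{y_i: v_i\in\mathcal V_i^s,\ \Psi_i(v_i)=E_ic_i\}.$$

Let $\mathcal C$ be the subspace in which all copies equal their originals. The MPC problem is

$$\mathcal P:\quad\min\ F(y)=\sum_iF_i(y_i)\quad\text{s.t.}\quad\tilde x\in\mathcal C,\quad y_i\in\bigcup_s\mathcal Y_i^s\ \ \forall i.$$

Fixing $s=(s_1,\dots,s_M)$ gives a convex problem $\mathcal P_s$.

**Assumption 1.** Each $F_i$ is non-negative and has a Lipschitz gradient. There are $\mu,L>0$ and $\nu\ge0$ such that $F_i-\frac\mu2\|u_i\|^2-\frac\nu2\|x_i\|^2$ is convex and $\nabla_cF_i$ is $L$-Lipschitz in $c_i$.

This covers the usual quadratic regulation and tracking costs. It implies

$$\begin{aligned}F(y')\ge{}&F(y)+\langle\nabla F(y),y'-y\rangle+\tfrac\mu2\|u'-u\|^2+\tfrac\nu2\|x'-x\|^2\\&+\tfrac1{2L}\|\nabla_cF(y')-\nabla_cF(y)\|^2.\end{aligned}\tag{2}$$

Indeed, subtract from $F-\frac\mu2\|u\|^2-\frac\nu2\|x\|^2$ its linearization at $y$. The result is non-negative, and a gradient step of size $1/L$ in $c$ from $y'$ lowers it by at least the last term of (2).

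### C. Switching ADMM

Let $d_i$ be the number of copies of $x_i$, and let $d=\max_id_i\ge1$. We give $x_i$ a weight $w_i>0$ and every copy the weight one, and set $W_i=\operatorname{diag}(w_iI,I)$ and $W=\operatorname{diag}(W_i)$. The iteration is

$$\begin{aligned}y_i^+&=\operatorname*{arg\,min}_{y_i\in\mathcal Y_i^{s_i^+}}\ F_i(y_i)+\langle\lambda_i,\tilde x_i\rangle+\tfrac\rho2\|\tilde x_i-\tilde z_i\|_{W_i}^2,\\z_i^+&=\frac{w_ix_i^++\text{(sum of the new copies of }x_i)}{w_i+d_i},\\\lambda_i^+&=\lambda_i+\rho W_i(\tilde x_i^+-\tilde z_i^+).\end{aligned}\tag{3}$$

Here $\tilde z\in\mathcal C$ has $z_i$ in the place of $x_i$ and of each of its copies. The *switching rule* allows $s_i^+$ to be any sequence with

$$y_i\in\mathcal Y_i^{s_i^+}.\tag{4}$$

A run starts from any $z^0$, any $\lambda^0\perp\mathcal C$, and any sequences $s_i^1$ with non-empty pieces. The algorithm of [1], with its cut-off removed, takes $w_i=1$ and changes sequence whenever (4) permits. *Exact ADMM* minimizes in (3) over the union of all pieces.

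Put $\kappa=\max_id_i/w_i$. Every *share* $w_i/(w_i+d_i)$ exceeds $1/3$ exactly when $\kappa<2$. We consider two parameter regimes:

$$\text{(A)}\qquad\kappa<2,\qquad\rho>\frac{(1+\kappa)L}{\sqrt{2\kappa}-\kappa};$$

$$\text{(B)}\qquad w_i=1\ \ \forall i,\qquad8(1+d)^2L<\rho<\frac{\nu}{8(1+d)^2}.$$

On any graph, $w_i=\max(d_i,1)$ and $\rho\ge5L$ satisfy (A). Regime (B) covers plain averaging on any graph when the cost coupling is weak.

**Definition 1.** A run *settles* if $(y^\tau,\lambda^\tau)$ converges R-linearly to a pair $(y^\star,\lambda^\star)$, and $y^\star$ solves $\mathcal P_s$ for every $s$ used infinitely often.

In particular, $y^\star$ is feasible for $\mathcal P$. If none of its predicted states lies in two regions, then switching stops by itself and $y^\star$ is a local minimizer of $\mathcal P$.

## III. An Energy Function for Switching ADMM

### A. Regular Runs

For $\tau\ge1$ define

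$$r=\tilde x-\tilde z,\qquad\delta^\tau=\tilde z^\tau-\tilde z^{\tau-1},\qquad\pi=\lambda+\rho W\delta,\qquad U=\|r\|_W^2+\|\delta\|_W^2.$$

By (3), $\delta\in\mathcal C$, both $Wr$ and $\lambda$ are orthogonal to $\mathcal C$, and

$$\Delta\lambda=\rho Wr^+,\qquad\Delta\tilde x=\delta^++\Delta r,\qquad\Delta\pi=\rho W(r^++\Delta\delta).\tag{5}$$

Optimality in the local problem reads

$$\langle\nabla F_i(y_i),y_i'-y_i\rangle+\langle\pi_i,\tilde x_i'-\tilde x_i\rangle\ge0\qquad\forall y_i'\in\mathcal Y_i^{s_i}.\tag{6}$$

A subscript $c$ selects the copy entries of a vector. Put $\xi=\pi_c+\nabla_cF(y)$.

**Definition 2.** A run of (3), under any choice of sequences, is *$\varepsilon$-regular* if for all $i$ and all $\tau,\tau'\ge1$,

$$\langle\nabla F_i(y_i^+),\Delta y_i\rangle+\langle\pi_i^+,\Delta\tilde x_i\rangle\le\varepsilon\|\Delta y_i\|^2,\tag{7}$$

$$\|\xi^\tau-\xi^{\tau'}\|^2\le\varepsilon\big(\|y^\tau-y^{\tau'}\|^2+\|\pi^\tau-\pi^{\tau'}\|^2\big).\tag{8}$$

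Under the switching rule (4), the old solution is a valid test point in (6) for the new one. Hence *switching ADMM satisfies (7) with $\varepsilon=0$*. Exact ADMM can jump between pieces and need not satisfy it.

### B. Energy Decrease

We first record a property of the averaging step. Let $\phi_i^2$ be the part of $\|\tilde z\|_W^2+\|\lambda/\rho\|_{W^{-1}}^2$ that belongs to $x_i$ and its copies, and let $\theta=\sqrt{\kappa/(1+\kappa)}$.

**Lemma 1.** Let $p_1,\dots,p_{d_i}$ be the entries of $\pi^+/\rho$ at the copies of $x_i$. Then

$$\phi_i^+\le\theta\phi_i+\Big(w_i\|x_i^+\|^2+\sum_j\|p_j\|^2\Big)^{1/2}.$$

The same holds with all vectors replaced by their increments.

*Proof.* If $d_i=0$, then $z_i^+=x_i^+$ and the claim is immediate. Otherwise let $\kappa_i=d_i/w_i$, let $m_j$ be the entries of $\lambda/\rho$ at the copies, and denote means over $j$ by a bar. Since $\lambda\perp\mathcal C$,

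$$\phi_i^2=(w_i+d_i)\big(\|z_i\|^2+\kappa_i\|\bar m\|^2\big)+\sum_j\|m_j-\bar m\|^2.$$

By (3), $m_j^++z_i^+=p_j+z_i$ and $\kappa_i\bar m^+-z_i^+=\kappa_i\bar m-x_i^+$. These relations give

$$(\phi_i^+)^2=d_i\|z_i+\bar p\|^2+w_i\|\kappa_i\bar m-x_i^+\|^2+\sum_j\|p_j-\bar p\|^2.$$

The triangle inequality yields the claim. The relations used are linear, so they also hold for increments. ∎

**Lemma 2.** Let Assumption 1 and either (A) or (B) hold. There are $\varepsilon_0,\eta>0$ and a quadratic form $V(r,\delta)$ with $0\le V\le CU$ such that, along every $\varepsilon_0$-regular run, $\mathcal E=F(y)+\langle\lambda,r\rangle+V$ satisfies

$$\Delta\mathcal E\le-\eta\big(U^++\|\Delta u\|^2\big).\tag{9}$$

The constants depend only on $\rho,\mu,\nu,L$ and the values taken by $w_i$ and $d_i$.

*Proof.* By (5) and orthogonality,

$$\langle\pi^+,\Delta\tilde x\rangle=\Delta\langle\lambda,r\rangle-\rho\langle r^+,r\rangle_W+\rho\|\delta^+\|_W^2.$$

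Put $e=\Delta\pi_c/\rho$, and choose $L'>L$ for which the assumed regime still holds. Since $\rho e=\Delta\xi-\Delta\nabla_cF$, the Cauchy–Schwarz inequality gives

$$\frac{\rho^2\|e\|^2}{L'}\le\frac{\|\Delta\nabla_cF\|^2}{L}+\frac{\|\Delta\xi\|^2}{L'-L}.$$

By (5), $\|\Delta y\|^2+\|\Delta\pi\|^2\le C(U+U^++\|\Delta u\|^2)$. Now apply (2) with base point $y^+$ and use (7) and (8):

$$\Delta\big(F+\langle\lambda,r\rangle\big)\le\Sigma-\tfrac\mu2\|\Delta u\|^2+C\varepsilon_0\big(U+U^++\|\Delta u\|^2\big),$$

where

$$\Sigma=\rho\langle r^+,r\rangle_W-\rho\|\delta^+\|_W^2-\frac{\rho^2}{2L'}\|e\|^2-\frac\nu2\|\Delta x\|^2.$$

It suffices to find a quadratic form $V_0(r,\delta)\ge0$ and $\eta\in(0,\mu/6]$ with

$$\Sigma+\Delta V_0\le-3\eta U^+.\tag{10}$$

Then (9) holds with $V=V_0+\eta U$ once $C\varepsilon_0\le\eta$.

*Regime (A).* Let $J$ extend a vector of copy entries to a full vector, by placing at $x_i$ the sum of the entries at its copies times $-1/w_i$. Then $r=Jr_c$. With $\hat\delta=J\delta_c$ we have

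$$Je=r^++\Delta\hat\delta,\qquad\|Je\|_W^2\le(1+\kappa)\|e\|^2,\qquad\|\hat\delta\|_W^2\le\kappa\|\delta\|_W^2.$$

For $t>1$ take $V_0=\frac\rho2\|r+t\hat\delta\|_W^2$. Expanding the squares gives the identity

$$\langle r^+,r\rangle_W+\frac{\Delta V_0}\rho=\frac{t^2}2\|\hat\delta^+\|_W^2+t\langle r^+,Je\rangle_W-(t-1)\|r^+\|_W^2-\frac12\|\Delta r-t\hat\delta\|_W^2.$$

Therefore $(\Sigma+\Delta V_0)/\rho$ is at most

$$-\Big(1-\frac{\kappa t^2}2\Big)\|\delta^+\|_W^2-\Big[(t-1)\|r^+\|_W^2-t\sqrt{1+\kappa}\,\|r^+\|_W\|e\|+\frac{\rho}{2L'}\|e\|^2\Big].$$

The bracket is positive definite if $\rho>(1+\kappa)L't^2/(2t-2)$. At $t=\sqrt{2/\kappa}$ this is the bound in (A), with $L'$ in place of $L$. A slightly smaller $t$ therefore gives (10).

*Regime (B).* Let $I^2=\|\Delta x\|^2+\|e\|^2$. Lemma 1 for increments and Minkowski's inequality give $\sqrt{U^+}\le\theta\sqrt U+I$. Hence $U^+\le\theta U+I^2/(1-\theta)$. Since $1-\theta\ge1/(2+2d)$,

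$$\frac\theta{1-\theta}\Delta U\le-U^++4(1+d)^2I^2.$$

Take $V_0=\rho\big(\frac12+\frac{t\theta}{1-\theta}\big)U$. As $\langle r^+,r\rangle\le(U+U^+)/2$,

$$\rho\langle r^+,r\rangle+\Delta V_0\le-\rho(t-1)U^++4\rho t(1+d)^2I^2.$$

For $t>1$ close to one, (B) shows that the last two terms of $\Sigma$ absorb the term in $I^2$. This gives (10). ∎

### C. Convergence

**Proposition 1.** Under the hypotheses of Lemma 2, and with $\varepsilon_0$ reduced if necessary so that $\varepsilon_0(1+d)<1$, every $\varepsilon_0$-regular run settles.

*Proof.* *i) The increments vanish.* By (5),

$$2\rho\langle\lambda^+,r^+\rangle\ge\|\lambda^+\|_{W^{-1}}^2-\|\lambda\|_{W^{-1}}^2.$$

Since $F,V\ge0$, the partial sums of $\mathcal E^\tau$ are bounded below. As $\mathcal E^\tau$ is non-increasing, it must be non-negative (an argument used in [14]). Thus

$$\sum_{\tau\ge2}\big(U^\tau+\|u^\tau-u^{\tau-1}\|^2\big)\le\mathcal E^1/\eta,\tag{11}$$

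and $r$, $\delta$, and $\Delta y$ tend to zero.

*ii) The iterates are bounded.* We have $\lambda=WJ\lambda_c$, where $\|WJ\|^2\le1+d$ and $\lambda_c=\xi-\nabla_cF-\rho\delta_c$. Inserting (8) and absorbing the multiplier term gives

$$\|\lambda^\tau-\lambda^{\tau'}\|\le C\big(\|y^\tau-y^{\tau'}\|+\|\delta^\tau\|+\|\delta^{\tau'}\|\big).\tag{12}$$

Copies differ from their originals by at most $C\|r\|$, so the dynamics give $\|y\|\le C(1+\|u\|)$. By (12), $F(y)\le\mathcal E-\langle\lambda,r\rangle\le C(1+\|u\|)$. By (2), $F(y)\ge\frac\mu2\|u\|^2-C(1+\|u\|)$. Hence $u$, $y$, and $\lambda$ are bounded.

*iii) The iterates converge.* Consider a subsequence along which $(y,\lambda)$ converges and $s$ is constant. Passing to the limit in (6) shows that the limit solves $\mathcal P_s$. Each $\mathcal P_s$ has at most one solution, because the cost is strongly convex in the inputs and the inputs determine the states. So $y^\tau$ has finitely many limit points. As $\Delta y\to0$, it converges to some $y^\star$. By (12), $\lambda^\tau$ converges to some $\lambda^\star$. Moreover, $\mathcal E^\tau$ decreases to $F(y^\star)$.

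*iv) The rate is linear.* For large $\tau$, the current sequence is one that is used infinitely often. Then $(y,\pi)$ and $(y^\star,\lambda^\star)$ satisfy (6) on the same pieces. Adding the two inequalities and using (12) with $\tau'\to\infty$,

$$\mu\|u-u^\star\|^2\le-\langle\lambda-\lambda^\star,r\rangle-\rho\langle\delta,\tilde x-\tilde x^\star\rangle_W\le C\sqrt U\big(\|y-y^\star\|+\sqrt U\big).$$

The common affine dynamics give $\|y-y^\star\|\le C(\|u-u^\star\|+\|r\|)$. Hence $\|y-y^\star\|\le C\sqrt U$. Convexity and (6) then yield

$$F(y)+\langle\lambda,r\rangle\le F(y^\star)-\rho\langle\delta,\tilde x-\tilde x^\star\rangle_W\le F(y^\star)+CU.$$

Together with (9), this gives $\mathcal E^+-F(y^\star)\le CU^+\le C(\mathcal E-\mathcal E^+)$. So $\mathcal E-F(y^\star)$ decays geometrically, and so do $U$, $y-y^\star$, and $\lambda-\lambda^\star$. ∎

*Remark 1.* The proof only needs finitely many polyhedral pieces with affine, possibly time-varying, dynamics on each. In (11), $\eta$ is independent of $M$, $N$, and the number of regions, while $\mathcal E^1$ is a sum of $M$ local terms. For bounded local data, the number of iterations needed to reach a given value of $U/M$ is therefore bounded independently of the network size.

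## IV. Convergence Without a Cut-Off

### A. Coupled Costs

**Theorem 1.** Let all $A_{ij}=0$, and let Assumption 1 and either (A) or (B) hold. Then every run of switching ADMM settles.

*Proof.* The copies are unconstrained, so (6) gives $\xi=0$. The run is thus $0$-regular, and Proposition 1 applies. ∎

### B. Weakly Coupled Dynamics

With dynamic coupling it remains to verify (8). Let $f_i$ be the gradient of $F_i+\langle\pi_i,\tilde x_i\rangle$ with respect to $v_i$, with $\pi_i$ held fixed. The local constraints are polyhedral, so there is a multiplier $q_i$ such that

$$\xi_i=E_i^\top q_i,\qquad v_i\ \text{minimizes}\ \langle f_i,\cdot\rangle+\langle q_i,\Psi_i(\cdot)\rangle\ \text{over}\ \mathcal V_i^{s_i}.\tag{13}$$

**Assumption 2.** For each $i$, the sets $\mathcal V_i^s$ are bounded, and any two are disjoint or meet in a common face. If a face $\Gamma$ of one of them contains a zero of $\Psi_i$, then $\Psi_i(\Gamma)$ has non-empty interior.

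This assumption concerns only the uncoupled subsystems. Its last part is a linear independence condition of the kind studied in [15]. It holds after almost every constant perturbation of $\Psi_i$, since only finitely many lower-dimensional images must be avoided.

**Lemma 3.** Under Assumption 2 there are $\psi,C>0$ with the following properties. Any $\mathcal V_i^s$ containing a point with $\|\Psi_i\|\le\psi$ contains a zero of $\Psi_i$. If $(v,f,q)$ and $(v',f',q')$ satisfy the minimization in (13), for possibly different sequences, and $\|\Psi_i(v)\|,\|\Psi_i(v')\|\le\psi$, then

$$\|q\|\le C\|f\|,\qquad\|q-q'\|\le C\|f-f'\|+C(\|f\|+\|f'\|)\|v-v'\|.$$

*Proof.* There are finitely many faces, all compact. For small $\psi$, every face meeting $\{\|\Psi_i\|\le\psi\}$ therefore contains a zero. Likewise, if two faces have no common zero, their parts in this set are a positive distance apart.

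Let $\Gamma,\Gamma'$ be the smallest faces containing $v,v'$. The affine function in (13) is constant on $\Gamma$, and the linear part of $\Psi_i|_\Gamma$ is onto. Hence $\|q\|\le C\|f\|$.

If $\Gamma\cap\Gamma'$ contains a zero, it is a face on which $\langle f-f',\cdot\rangle+\langle q-q',\Psi_i(\cdot)\rangle$ is constant, so $\|q-q'\|\le C\|f-f'\|$. Otherwise $\|v-v'\|\ge1/C$, and the bounds on $q$ and $q'$ give the claim. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that either $\kappa<2$, or all $w_i=1$ and $\rho<\nu/(8(1+d)^2)$. There is $\gamma>0$ such that, if $L\le\gamma$, all $\|E_i\|\le\gamma$, and $\mathcal P_{s^1}$ is feasible, then switching ADMM settles.

Here $\gamma$ depends only on $\rho,\mu,\nu$ and on bounds for the following local quantities: the weights, degrees, and initial values, the sets $\mathcal V_i^s$, the constants of Lemma 3, $\nabla F_i(0)$, and the Lipschitz constants of $\nabla F_i$. It does not depend on $M$.

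*Proof.* Let $\Phi=\max_i\phi_i$. We show by induction that $\Phi\le\bar\Phi$, for a constant $\bar\Phi$ chosen below, and that each $\mathcal V_i^{s_i^+}$ contains a zero of $\Psi_i$. Initially, a feasible point of $\mathcal P_{s^1}$ has $\|\Psi_i\|\le C\gamma\le\psi$, so Lemma 3 provides the zero.

Given such a zero $v^\circ$, the point $(v^\circ,0)$ is feasible for the local problem. The local objective is strongly convex, and its gradient there has norm at most $C(1+\Phi)$. Hence $y_i^+$, $\pi_i^+$, and $f_i^+$ have norm at most $C_1(1+\Phi)$.

If $\gamma C_1(1+\bar\Phi)\le\psi$, then $\|\Psi_i(v_i^+)\|\le\psi$. By (4) and Lemma 3, the next polyhedron again contains a zero, and $\|q_i^+\|\le C(1+\Phi)$. The copy entries of $\pi_i^+$ equal $E_i^\top q_i^+-\nabla_cF_i(y_i^+)$, so their norm is at most $C+C\gamma(1+\Phi)$. Lemma 1 gives

$$\Phi^+\le\theta\Phi+C_2\big(1+\gamma(1+\Phi)\big).$$

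Choose $\bar\Phi=\max\{\Phi^0,2C_2/(1-\theta)\}$ and require $\gamma(1+\bar\Phi)\le1$. This closes the induction.

The vectors $f_i$ are thus uniformly bounded, and Lemma 3 gives

$$\|\xi_i^\tau-\xi_i^{\tau'}\|\le C\gamma\big(\|y_i^\tau-y_i^{\tau'}\|+\|\pi_i^\tau-\pi_i^{\tau'}\|\big).$$

Fix a value $L_0>0$ of $L$ for which (A) or (B) holds, with its constant $\varepsilon_0$. For small $\gamma\le L_0$ the run is $\varepsilon_0$-regular, and Proposition 1 applies. ∎

Feasibility of $\mathcal P_{s^1}$ is the weak feasibility of the initial guess required in [1]. Nothing is assumed about later sequences.

### C. Strongly Coupled Dynamics

Coupling acts only forward in time. It can therefore be made to appear weak by penalizing early stages more heavily.

**Assumption 3.** The inputs are unconstrained. For each $i$, the regions and the terminal set are invariant under translation by a subspace $T_i$, and $T_i+\operatorname{im}B_i$ is the whole state space.

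This holds if the regions and constraints depend only on $H_ix_i$, where $H_iB_i$ has full row rank. An example is a vehicle whose mode depends on its speed.

**Theorem 3.** Let Assumptions 1 and 3 hold, let $\kappa<2$, and let the $A_{ij}$ be arbitrary. In (3), use the penalty $\rho_k=\rho^{N+1-k}$ for the entries of stage $k$. For all sufficiently large $\rho$, every run of switching ADMM settles.

*Proof.* Two intersecting regions share a translate of $T_i$. By continuity and connectedness, the linear parts of $g_i$ all agree on $T_i$ with one matrix $A_i$. Varying $u_i(k)$ freely and $x_i(k+1)$ along $T_i$ in (13) gives, with $q_i(N)=0$,

$$B_i^\top q_i(k)=f_{i,u(k)},\qquad q_i(k)+f_{i,x(k+1)}-A_i^\top q_i(k+1)\perp T_i.$$

By Assumption 3 these equations determine $q_i(k)$. By backward induction, the stage-$k$ entries of $\xi_i$ are a fixed linear function of $\nabla F_i$ and of the entries of $\pi_i$ at stages *strictly later* than $k$.

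Multiply the stage-$k$ entries of $\tilde x$ and $\tilde z$ by $\sqrt{\rho_k}$, and divide those of $\lambda$, $\pi$, and $\xi$ by $\sqrt{\rho_k}$. The result is (3) with penalty one. For $\rho\ge1$, Assumption 1 holds with constants $\mu$, $L/\rho$, and $\nu=0$. So for large $\rho$, regime (A) holds with a fixed upper bound on $L/\rho$, and hence with a fixed $\varepsilon_0$.

Since $1/\rho_k\le1/\rho$, and $\rho_{k'}/\rho_k\le1/\rho$ for $k'>k$, the scaled run satisfies (8) with $\varepsilon=C/\rho$. Here $C$ is independent of $\rho$. Proposition 1 and Remark 1 finish the proof. ∎

### D. Local Optimality and Discontinuous Dynamics

A limit on a region boundary need not be a local minimizer, because some adjacent piece may never be tried. Also, for discontinuous dynamics, crossing a boundary can violate (4). One modification handles both issues.

Let each region now carry arbitrary affine dynamics, with $\mathcal P$ still defined by the union of the closed pieces. Fix a tolerance $\beta>0$. From the second iteration on, each subsystem performs the following *guarded step*.

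1. Among the sequences $s$ with a non-empty piece and $\operatorname{dist}(x_i(k),P_i^{(s(k))})\le\beta$ for all $k$, select the one tried least recently, taking untried ones first.
2. Solve the local problem on this piece. Keep the result if (7) holds with $\varepsilon=\varepsilon_0$.
3. Otherwise, solve the local problem on the current piece.

The test needs no communication, since $\pi_i^+=\lambda_i+\rho W_i(\tilde x_i^+-\tilde z_i)$.

**Theorem 4.** Under the hypotheses of Theorem 1, but without continuity of the dynamics, every guarded run settles at a local minimizer of $\mathcal P$.

*Proof.* Both outcomes of the step satisfy (7), and $\xi=0$. So the run settles by Proposition 1.

Let $\mathcal Y_i^s$ contain $y_i^\star$. Then $s$ is a candidate for all large $\tau$, so it is tried infinitely often. By strong convexity, the trial solutions converge to the solution $y_i'$ of the local problem on $\mathcal Y_i^s$ with data $(\tilde x_i^\star,\lambda_i^\star)$.

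Along these trials, the left side of (7) tends to a non-positive number, by optimality of $y_i'$. The right side tends to $\varepsilon_0\|y_i'-y_i^\star\|^2$. If $y_i'\ne y_i^\star$, the trial is therefore accepted infinitely often, which contradicts convergence. Thus $y_i^\star$ minimizes $F_i+\langle\lambda_i^\star,\tilde x_i\rangle$ on every piece containing it.

A feasible $y$ close to $y^\star$ lies only in such pieces. Summing over $i$ and using $\lambda^\star\perp\mathcal C$ gives $F(y)\ge F(y^\star)$. ∎

## V. Illustrative Examples

The examples use the horizon $N=2$ and subsystems with state $(a,b)$ and continuous dynamics

$$a(k+1)=u(k),\qquad b(k+1)=h(a(k)).$$

Here $h$ is a polyhedral norm, and the regions are its cones of linearity. Fix $a^\circ$ in the interior of a cone and let $a(0)=a^\circ$. The stage and terminal costs are

$$\tfrac14|a_i|^2+\tfrac14|u_i|^2+\tfrac12b_i^2+\tfrac\ell2\sum_{j\in\mathcal N_i}|a_i+a_j|^2,\qquad\tfrac14|a_i-2a^\circ|^2+\tfrac12(b_i-1)^2.$$

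Assumption 1 holds for any positive $L\ge\ell$. In Sections V-A and V-B the graph is $d$-regular and all weights equal $w$, so $\kappa=d/w$.

The variables other than $a(1)$, $b(2)$, and their copies form a separate convex problem whose solution has $a(2)=a^\circ$. We start them at their ADMM fixed point, where they remain. The remaining local cost is

$$\tfrac12|a(1)|^2+\tfrac12(b(2)-1)^2+\tfrac\ell2\sum_j|a(1)+c_j|^2,$$

where $c_j$ is the copy of $a_j(1)$. In each cycle below, $b(2)$ is constant, agrees with its copies, and has zero multipliers. The runs are initialized on the cycles.

### A. The Threshold One Third Is Sharp

**Proposition 2.** If $w/(w+d)\le1/3$, there is a network of the above form on which, for every sufficiently large $\rho$, switching ADMM has a cycle of period six with non-zero residual.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$ and let $\omega=e^{\mathrm i\pi/3}$, so that $1-\bar\omega=\omega$. Let the unit ball of $h$ be the hexagon with vertices $\omega^k$, and take $\ell=1$.

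We seek a run that is identical in all subsystems and is multiplied by $\omega$ at each iteration. At an iteration with $a(1)=\alpha>0$, write $\zeta$ for the average, and $r$ and $p$ for the residual and the entry of $\pi$ at a copy. The copy's multiplier is then $p-\rho\omega\zeta$. The averaging step, the multiplier update, and optimality in the copies read

$$\alpha=\zeta-\kappa r,\qquad r=\omega p/\rho-\omega^2\zeta,\qquad p=-(\alpha+\zeta+r).$$

For large $\rho$ this system has a unique solution, proportional to $\alpha$, with $r\ne0$ and

$$\zeta=\frac{\alpha+\kappa\omega p/\rho}{1+\kappa\omega^2},\qquad\frac p\alpha\to-1-\frac{1-\omega^2}{1+\kappa\omega^2}\quad(\rho\to\infty).$$

The gradient of the local objective in $a(1)$, at fixed $b(2)$, is

$$G=\alpha-2dp+\rho(w+d)\omega\zeta.$$

The current region is the cone spanned by $\bar\omega$ and $1$. Within it, $h$ is constant in the direction $\bar\omega-1=-\omega$. Hence $\alpha$ is the local solution if

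$$\operatorname{Re}G+\alpha-1=0,\qquad\operatorname{Re}(\bar\omega G)<0.\tag{14}$$

With $\chi=(w+d)/(1-\kappa+\kappa^2)$, we have $G/\alpha=\chi\rho(\omega+\kappa\bar\omega)+O(1)$. Its real part is positive for large $\rho$, so the first condition determines $\alpha>0$. Moreover,

$$\operatorname{Re}(\bar\omega G)/\alpha=\chi\rho(1-\kappa/2)+O(1),$$

which gives the second condition for $\kappa>2$.

For $\kappa=2$ we have $1+2\omega^2=\mathrm i\sqrt3$. Substitution gives $p/\alpha\to-\bar\omega$ and

$$\bar\omega G=\bar\omega\alpha+d\omega p-\tfrac{\sqrt3}2\,\mathrm i\,d\rho\alpha.$$

Thus $\operatorname{Re}(\bar\omega G)/\alpha\to\frac12-d<0$, and (14) holds again.

The point $\alpha$ lies in exactly two regions, so the rule of [1] moves to the cone spanned by $1$ and $\omega$. By symmetry, the run continues in this way forever. ∎

Together with Theorem 1, this shows that large penalties guarantee convergence for all coupled costs *if and only if* the share exceeds $1/3$. Plain averaging meets this condition when each trajectory is copied at most once. It fails already on an undirected ring.

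### B. Exact Local Solves Can Cycle

**Proposition 3.** If $w/(w+d)<2/3$, there is a network of the above form on which, for every $\rho>0$, exact ADMM has a cycle of period two with non-zero residual and unique local solutions.

*Proof.* Take $a\in\mathbb R$, $h=|\cdot|$, and $\ell=0$. Put

$$\zeta=\frac1{2+8\kappa+2\rho(w+d)},\qquad\alpha=(1+4\kappa)\zeta.$$

Suppose that the average of $a(1)$ is $-\zeta$, each copy has multiplier $2\rho\zeta$, and the original has multiplier $-2d\rho\zeta$. Up to a constant, the local objective in $a=a(1)$ is

$$\tfrac{1+w\rho}2a^2+\tfrac12(|a|-1)^2+\tfrac{w\rho}2(|a|-\alpha)^2-\rho(2d-w)\zeta a.$$

On $a\ge0$ it is strictly convex, and its derivative vanishes at $\alpha$. Since $2d>w$, each $a<0$ is strictly worse than $-a$. So $\alpha$ is the unique global minimizer.

Each copy takes the value $-3\zeta$. The new average is $(w\alpha-3d\zeta)/(w+d)=\zeta$, and all multipliers change sign. The next step is the mirror image of this one. ∎

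Since $L$ may be taken arbitrarily small here, Theorem 1 applies for every $\rho>0$ once the share exceeds $1/3$. Thus, for two subsystems with plain averaging and any penalty, switching ADMM converges from every start, while exact ADMM has a cycle.

### C. Weak Coupling Alone Is Not Enough

Finally, we show that the last part of Assumption 2 cannot be dropped. Take two subsystems with $w_i=1$. The first has $a_1(k+1)=u_1(k)$, $a_1(0)=0$, and stage cost $|a_1|^2+|u_1|^2$. The second is not copied and is as above, with $\ell=0$ and $a(k+1)=\gamma a_1(k)$. Let the unit ball of $h$ be the octagon with vertices $\omega^k$, where now $\omega=e^{\mathrm i\pi/4}$, and put $\sigma=1-\bar\omega$. Large box constraints make all sets bounded.

Let the copy of $a_1(0)$ be $c^\tau=\alpha\omega^\tau$. The variables that do not depend on it rest at their fixed point, where $a(2)$ is a positive multiple of $a^\circ$. The average and the residual at this copy both equal $c/2$. At $c=\alpha$ and fixed $b(2)$, the local objective has the gradient

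$$G=\alpha\big[\tfrac\rho2(\sigma^{-1}+\sigma)+\gamma^2(\tfrac12+\rho\sigma)\big].$$

The analogue of (14) is $\operatorname{Re}G+\gamma(\gamma\alpha-1)=0$ and $\operatorname{Re}(\bar\sigma G)<0$. The first condition determines $\alpha>0$. The second holds for small $\gamma$, because

$$\operatorname{Re}(\bar\sigma/\sigma)+|\sigma|^2=2-3/\sqrt2<0.$$

So for every $\rho$ and all small $\gamma>0$, switching ADMM has a cycle of period eight.

## VI. Conclusions

Restricting the local solves to one convex piece gives switching ADMM an energy function that exact ADMM can lack. For continuous dynamics and coupled costs, large penalties make the cut-off unnecessary precisely when every subsystem holds more than one third of its own average. The argument extends to two classes of dynamic coupling and, with a local test, to discontinuous dynamics with coupled costs.

The constants in (B) are conservative, and the bounds in Theorems 2 and 3 are not explicit. Hard constraints between subsystems are not covered. Neither is dynamic coupling combined with discontinuities, or strong dynamic coupling combined with hard input constraints. The endless switching reported in [1] occurs in such a setting, and a convergent rule for it is left for future work.
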